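# Efficient estimation of a quadratic regression functional under an unknown error law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the integrated squared regression function from equidistant observations whose errors are i.i.d., centred and of finite variance, but otherwise of unknown law. The sinc kernel is applied to block means with a data-driven correction. In both limit laws of Bissantz and Holzmann (2007) this replaces the error variance by the inverse Fisher information, except in the contribution of the mean of the regression function. For the Riemann sum of the functional, and bounded regression functions satisfying a bias condition, one central limit theorem covers both rates and the transition between them. When the Fisher information is finite, we prove a matching local minimax bound.

*MSC:* Primary 62G08; secondary 62G20

*Keywords:* Adaptive estimation; Asymptotic normality; Fisher information; Quadratic regression functional; Sinc kernel

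## 1. Introduction

Let $f$ be a bounded function vanishing outside $[-1,1]$. We observe the $N=2n+1$ variables

$$Y_k=f(k/n)+\varepsilon_k,\qquad |k|\le n,$$

where the errors are independent with a common unknown law $P$ of mean zero and variance $\sigma^2\in(0,\infty)$. The quantities to be estimated are

$$\|f\|^2=\int_{-1}^1f^2(t)\,dt\qquad\text{and}\qquad Q_n(f)=\frac1n\sum_{|k|\le n}f^2(k/n).$$

Bissantz and Holzmann (2007, Theorem 3) studied the integrated square of a regression estimator with kernel $\operatorname{sinc}(t)=\sin(t)/(\pi t)$ and cut-off frequency $m$. Assuming four moments and suitable growth of $m$, they obtained two normal limits. For $f=0$ the rate is $n/\sqrt m$ and the variance is $4\sigma^4/\pi$. For Lipschitz $f\ne0$ with a polynomially decaying Fourier transform, the rate is $\sqrt n$ and the variance is $4\sigma^2\|f\|^2$.

We show that both variances can be lowered for every non-Gaussian error law. Let $I(P)=\int (p')^2/p$ if $P$ has an absolutely continuous density $p$, and $I(P)=\infty$ otherwise. By Huber and Ronchetti (2009, Theorem 4.2),

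$$\tau^2:=1/I(P)=\inf\Big\{\int\psi^2\,dP:\ \psi\in C_c^\infty(\mathbb R),\ \int\psi'\,dP=1\Big\}.\tag{1}$$

The functional $I$ is convex, weakly lower semicontinuous and not increased by convolution. Moreover $\tau\le\sigma$, with equality only for Gaussian $P$. The limit variances of our estimator are $4\tau^4/\pi$ and $4V(f)$, where

$$V(f)=\tau^2\|f\|^2+\tfrac12(\sigma^2-\tau^2)\Big(\int f\Big)^2 .$$

To define the estimator, choose $m$ and an integer $L$ with

$$m\to\infty,\qquad m/n\to0,\qquad L\to\infty,\qquad L^{14}=o(\min\{m,n/m\}).\tag{2}$$

These conditions are in force throughout. One may always take $L=\lceil\log\min\{m,n/m\}\rceil$. Cut the data into $B=\lfloor N/L\rfloor$ consecutive blocks $Y^{(1)},\dots,Y^{(B)}$ of length $L$, discard the rest, and put $h=L/n$. Let $\mathcal H$ be the Sobolev space on $\mathbb R$ with norm $\|\psi\|_{\mathcal H}^2=\sum_{j=0}^3\int(\psi^{(j)})^2$. For $\psi\in\mathcal H$ and $y\in\mathbb R^L$ with mean $\bar y$, set

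$$g_\psi(y)=\frac1L\sum_{i=1}^L\psi(y_i-\bar y),\qquad T_\psi(y)=\bar y+g_\psi(y).$$

Let $\hat\psi$ solve the ridge regression problem of minimizing $\hat v(\psi)+\|\psi\|_{\mathcal H}^2/L$, where

$$\hat v(\psi)=\frac{L}{2(B-1)}\sum_{b=1}^{B-1}\big(T_\psi(Y^{(b+1)})-T_\psi(Y^{(b)})\big)^2 .$$

With $Z_b=T_{\hat\psi}(Y^{(b)})-B^{-1}\sum_cg_{\hat\psi}(Y^{(c)})$, the estimator is

$$\hat Q_n=\frac{mh^2}{1-mh/\pi}\sum_{b\ne c}\operatorname{sinc}(mh(b-c))\,Z_bZ_c.\tag{3}$$

Quadratic functionals are well understood under Gaussian noise; see Donoho and Nussbaum (1990), Huang and Fan (1999), Laurent and Massart (2000) and Cai and Low (2006). The critical smoothness $1/4$ goes back to Bickel and Ritov (1988). Robins et al. (2016) prove asymptotic normality of quadratic estimators whose degenerate part dominates, with a variance determined by second moments. Closest to our construction is that of Cai and Zhou (2009), who estimate $\int f^2$ from block medians when the errors have an unknown symmetric density $p$. Their effective error variance is $1/(4p(0)^2)$, which is at least $\tau^2$ and may exceed $\sigma^2$.

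The role of $1/I(P)$ is familiar from related problems. It is the limiting normalized variance of the Pitman estimator (Port and Stone, 1974), and the noise variance in the Gaussian approximation to regression with a known regular error density (Grama and Nussbaum, 2002). Adaptation to an unknown density was developed by Stone (1975) and Bickel (1982); Young et al. (2026) treat estimation of the regression function itself. The form of $V(f)$ is suggested by the tangent space calculation in Schick and Wefelmeyer (2013). Our choice of $\hat\psi$ combines differencing (Rice, 1984) with the idea of learning a score by penalized least squares or variance minimization (Cox, 1985; Feng et al., 2024). Omitting the diagonal in (3) follows Hall and Marron (1987). We are not aware of an earlier estimator of $\|f\|^2$ that attains the above variances for a general unknown error law.

Section 2 deals with $\hat\psi$, and Section 3 contains the central limit theorem. Section 4 proves that the variance is optimal when $I(P)<\infty$, and that the smoothness required at the rate $\sqrt n$ cannot be weakened. Technical lemmas are in the Appendix. All results are asymptotic, and we have not optimized the powers of $L$.

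## 2. Convergence of the correction

Write $\theta_k=f(k/n)$ for $k\in\mathbb Z$ and $\chi_n(\omega)=n^{-1}\sum_k\theta_ke^{i\omega k/n}$. We measure smoothness by

$$F_n(f)=\frac1{2\pi}\int_{m<|\omega|\le\pi n}|\chi_n(\omega)|^2\,d\omega,\qquad D_n(f)=\sum_{k\in\mathbb Z}(\theta_{k+1}-\theta_k)^2 .$$

The bias and the stochastic error of $\hat Q_n$ will be controlled by

$$\beta_n(f)=F_n(f)+\frac{L^7D_n(f)}n,\qquad r_n(f)=\Big(\frac{Q_n(f)}n+\frac m{n^2}\Big)^{1/2}.$$

To obtain uniform statements, we let the regression function and the error law depend on $n$. Let $d_W$ be the Wasserstein distance of order two.

**Assumption 1.** The functions $f=f_n$ vanish outside $[-1,1]$, are uniformly bounded, and satisfy $\beta_n(f_n)=o(r_n(f_n))$. The errors have a centred law $P_n$ with $d_W(P_n,P)\to0$.

We usually omit the argument $f_n$. The variance of $P_n$ is $\sigma_n^2$, and $C$ is a generic constant. By (2), Assumption 1 and $\sqrt m/n\le r_n\le Cn^{-1/2}$,

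$$\delta_n:=L^7(1+D_n)/n=o(r_n),\qquad L^2\delta_n\to0.\tag{4}$$

Divide the errors into blocks $\varepsilon^{(b)}$ like the data, with block means $\bar\varepsilon_b$. Put $v(\psi)=L\operatorname{Var}T_\psi(\varepsilon^{(1)})$. Let $\psi_n$ minimize $v(\psi)+\|\psi\|_{\mathcal H}^2/L$, and set $v_n=v(\psi_n)$.

**Theorem 2.** *Under Assumption 1 we have $v_n\le\sigma_n^2$, $\|\psi_n\|_{\mathcal H}^2\le L\sigma_n^2$, and*

$$\|\hat\psi-\psi_n\|_{\mathcal H}^2=O_P(\delta_n),\qquad 1/I(P_n)\le v_n\le\tau^2+o(1).$$

*Furthermore, $\hat v(0)\to\sigma^2$ and $\hat v(\hat\psi)-v_n\to0$ in probability.*

**Remark 1.** Parseval's identity gives

$$\frac{D_n}n=\frac1{2\pi}\int_{|\omega|\le\pi n}|1-e^{i\omega/n}|^2|\chi_n(\omega)|^2\,d\omega.\tag{5}$$

Together with (2), this yields $\beta_n\le CnD_n/m^2$. Thus $nD_n/m^2=o(r_n)$ suffices for the bias condition.

**Remark 2.** The statistic $T_\psi$ is translation equivariant and symmetric in its arguments. Its bias is therefore the same in all blocks, up to a term quadratic in the variation of $f$ within a block (Lemma 7). The centring in $Z_b$ removes the common bias. This is why we need neither symmetric errors nor a pilot estimator of $f$.

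**Proof of Theorem 2.** The first two bounds follow by comparing $\psi_n$ with $\psi=0$.

The variables $L\bar\varepsilon_1^2$ are uniformly integrable. For $P_n=P$ this follows from the central limit theorem and $E(L\bar\varepsilon_1^2)=\sigma^2$. In general, coupling each error optimally with a variable of law $P$ changes $\sqrt L\bar\varepsilon_1$ by $d_W(P_n,P)$ in $L_2$.

Fix $\psi\in C_c^\infty$ with $\int\psi'\,dP=1$. Summing over the first block, we have for some $t_i\in[0,1]$

$$\sqrt L\,T_\psi(\varepsilon^{(1)})=\frac1{\sqrt L}\sum_i\psi(\varepsilon_i)+\sqrt L\bar\varepsilon_1\Big\{1-\frac1L\sum_i\psi'(\varepsilon_i-t_i\bar\varepsilon_1)\Big\}.$$

The expression in braces is bounded and tends to zero in probability, so the last term tends to zero in $L_2$. Hence $v_n\le v(\psi)+\|\psi\|_{\mathcal H}^2/L\le\int\psi^2dP+o(1)$, and (1) gives the upper bound for $v_n$.

For the lower bound, let $I(P_n)<\infty$, and let $\ell=-p_n'/p_n$ be the score of $P_n$. For each $\psi\in\mathcal H$, the partial derivatives of $T_\psi$ are bounded and sum to one. Integration by parts gives $E[T_\psi(\varepsilon^{(1)})\sum_i\ell(\varepsilon_i)]=1$. The Cauchy–Schwarz inequality then shows that $v(\psi)I(P_n)\ge1$.

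Next we consider $\hat\psi$. Since $\|\psi^{(j)}\|_\infty\le\|\psi\|_{\mathcal H}$ for $j\le2$, we can write $g_\psi(y)=\langle\psi,G(y)\rangle$ with $\|G(y)\|_{\mathcal H}\le1$. Then

$$\hat v(\psi)=\hat v(0)+2\langle\hat a,\psi\rangle+\langle\psi,\hat S\psi\rangle,\qquad v(\psi)=\sigma_n^2+2\langle a,\psi\rangle+\langle\psi,S\psi\rangle .$$

Here, with $\Delta$ denoting differences between consecutive blocks, $\hat a$ and $\hat S$ are the averages of $(L/2)\Delta\bar Y\,\Delta G$ and $(L/2)\Delta G\otimes\Delta G$. Their expectations for $f=0$ are $a$ and $S$. Note that $\|a\|_{\mathcal H}\le C\sqrt L$.

Let $x_b$ and $w_b^2$ be the mean and the mean squared deviation of the $\theta_k$ in block $b$. By Lemma 7, replacing the observations by the errors changes $\hat a$ and $\hat S$, in expected norm, by at most

$$\frac{CL}B\Big(\sum_bw_b+\sum_{b<B}|x_{b+1}-x_b|\Big)\le CL^2(D_n/n)^{1/2}.$$

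After this replacement they are averages of 1-dependent Hilbert space valued variables with second moments $O(L^2)$, where the Hilbert–Schmidt norm is used for $\hat S$. Their fluctuations are thus $O_P(L/\sqrt B)$. Altogether,

$$\|\hat a-a\|_{\mathcal H}+\|\hat S-S\|=O_P(L^{-3/2}\delta_n^{1/2}).$$

The normal equations give

$$\hat\psi-\psi_n=-(\hat S+L^{-1}\mathrm{Id})^{-1}\{\hat a-a+(\hat S-S)\psi_n\}.$$

The inverse has norm at most $L$, which proves the rate for $\hat\psi$.

For $f=0$, the statistic $\hat v(0)$ is an average of uniformly integrable 1-dependent variables with mean $\sigma_n^2$, so it tends to $\sigma^2$ in probability. By Lemma 7, a general $f$ changes $\hat v(0)^{1/2}$ by $O((L^3D_n/n)^{1/2})=o(1)$. Finally, the normal equations give $\hat v(\hat\psi)=\hat v(0)+\langle\hat a,\hat\psi\rangle-\|\hat\psi\|_{\mathcal H}^2/L$ and the analogous identity for $v_n$. Therefore $\hat v(\hat\psi)-v_n=\hat v(0)-\sigma_n^2+O_P((L\delta_n)^{1/2})=o_P(1)$. □

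## 3. Asymptotic normality

Let $\bar\theta=N^{-1}\sum_k\theta_k$, and let $M_n=N\bar\theta^2/n\le Q_n$ be the contribution of this mean to $Q_n$. For $t\ge0$ define

$$s_n^2(t)=\frac{4t(Q_n-M_n)}n+\frac{4\sigma^2M_n}n+\frac{4t^2m}{\pi n^2},\qquad s_n=s_n(\tau^2).\tag{6}$$

We obtain an estimator $\hat s_n$ by replacing $t$, $\sigma^2$, $M_n$ and $Q_n-M_n$ with $\hat v(\hat\psi)$, $\hat v(0)$, $2\bar Y^2$ and $(\hat Q_n-2\bar Y^2)_+$, where $\bar Y$ is the mean of all observations.

**Theorem 3.** *Under Assumption 1, the Lévy distance between the law of $(\hat Q_n-Q_n(f_n))/r_n$ and $\mathbf N(0,s_n^2(v_n)/r_n^2)$ tends to zero. If $I(P_n)\to I(P)$, in particular if $P_n=P$, then $s_n(v_n)$ may be replaced by $s_n$. If in addition $I(P)<\infty$, then*

$$\frac{\hat Q_n-Q_n(f_n)}{s_n}\xrightarrow{\mathbf D}\mathbf N(0,1)\qquad\text{and}\qquad\frac{\hat s_n}{s_n}\to1\ \text{ in probability}.$$

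**Corollary 4.** *Let the error law $P$ be fixed, with mean zero and finite positive variance.*

*(a) If $f=0$, then $nm^{-1/2}\hat Q_n\xrightarrow{\mathbf D}\mathbf N(0,4\tau^4/\pi)$.*

*(b) Let $f\ne0$ be continuous on $\mathbb R$, with Fourier transform of order $O(|\omega|^{-\alpha-1/2})$ for some $\alpha>1/2$. If $\sqrt n\,m^{-2\alpha}\to0$, then*

$$\sqrt n\,(\hat Q_n-\|f\|^2)\xrightarrow{\mathbf D}\mathbf N(0,4V(f)).\tag{7}$$

*(c) Let $f$ have finite $p$-variation and $\|f\|>0$, and take $m=n/\log n$. If $1\le p<2$, then (7) holds. If $2\le p<4$, it holds with $Q_n(f)$ in place of $\|f\|^2$.*

**Remark 3.** Parts (a) and (b) cover every case of Theorem 3 of Bissantz and Holzmann (2007). They dispense with the fourth moment, Lipschitz continuity and the centring term involving $\sigma^2$. The conditions $m^{3/2}=o(n)$ and $m^2=o(n)$ are relaxed to $m=o(n)$. Both variances are strictly smaller unless $P$ is Gaussian, in which case they are unchanged. For Laplace errors $\tau^2=\sigma^2/2$, so the variance in (a) is divided by four. For uniform or discrete errors $\tau=0$. The error in (a) is then $o_P(\sqrt m/n)$, and the error in (b) is $o_P(n^{-1/2})$ whenever $\int f=0$.

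**Remark 4.** Under the conditions of the last part of Theorem 3, the normal confidence interval based on $\hat Q_n$ and $\hat s_n$ has asymptotically exact coverage for $Q_n(f_n)$. One need not know whether $f_n$ is zero, small or of order one.

**Remark 5.** Part (c) includes all Hölder functions of order $\alpha>1/4$ on $[-1,1]$, with tuning that does not depend on $\alpha$. For $\alpha\le1/2$ the design forces us to distinguish between $Q_n(f)$ and $\|f\|^2$. Bumps of height $n^{-\alpha}$ between the design points can change $\|f\|^2$ by an amount of order $n^{-\alpha}$ without changing the data.

**Proof of Theorem 3.** Let $K$ be the $B\times B$ matrix with entries $mh\operatorname{sinc}(mh(b-c))$. Its diagonal entries equal $\kappa=mh/\pi\to0$. With $A=(K-\kappa\,\mathrm{Id})/(1-\kappa)$ we have $\hat Q_n=hZ^{\mathrm T}AZ$. Write $x=(x_b)$, and let $|\cdot|$ be the Euclidean norm. Note that $hB\le3$. By Lemmas 7 and 8, for large $n$,

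$$\|A\|\le1,\quad\operatorname{tr}A^2\sim\frac{2m}\pi,\quad hx^{\mathrm T}Ax=Q_n+o(r_n),\quad h|(\mathrm{Id}-A)x|^2=o(r_n).\tag{8}$$

We first decompose $Z$. Put $\Gamma_b=G(\varepsilon^{(b)})-EG(\varepsilon^{(b)})$, $R_b=G(Y^{(b)})-G(\varepsilon^{(b)})$ and

$$\xi_b=\bar\varepsilon_b+\langle\psi_n,\Gamma_b\rangle,\qquad\rho_b=\langle\hat\psi-\psi_n,\Gamma_b\rangle+\langle\hat\psi,R_b\rangle,\qquad\nu=\frac1B\sum_b\big(\langle\psi_n,\Gamma_b\rangle+\rho_b\big).$$

The $\xi_b$ are i.i.d. with mean zero and variance $v_n/L$. With $y=\rho-\nu\mathbf 1$,

$$Z=x+\xi+y,\qquad\mathbf 1^{\mathrm T}(\xi+y)=\sum_b\bar\varepsilon_b.\tag{9}$$

Theorem 2 gives $\|\hat\psi\|_{\mathcal H}^2=O_P(L)$. By Lemma 7,

$$h|\rho|^2\le C\|\hat\psi-\psi_n\|_{\mathcal H}^2+2h\|\hat\psi\|_{\mathcal H}^2\,LD_n=O_P(\delta_n).$$

Also $\nu^2=O_P(L/B+\delta_n)=O_P(\delta_n)$. Hence $h|y|^2=O_P(\delta_n)$.

Now expand

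$$\hat Q_n=hx^{\mathrm T}Ax+2hx^{\mathrm T}A(\xi+y)+h\xi^{\mathrm T}A\xi+2hy^{\mathrm T}A\xi+hy^{\mathrm T}Ay.$$

The last term is $O_P(\delta_n)$. In the fourth term, replacing $y$ by $\rho$ costs $O_P(\delta_n)$, because $h\mathbf 1^{\mathrm T}A\xi$ has variance $O(1/n)$. In the second term, replacing $A$ by $\mathrm{Id}$ costs $o_P(r_n)$. Indeed, by (8), $hx^{\mathrm T}(\mathrm{Id}-A)\xi$ has variance $o(r_n/n)=o(r_n^2)$, and $hx^{\mathrm T}(\mathrm{Id}-A)y=o_P((r_n\delta_n)^{1/2})$.

Let $\bar x$ be the mean of the $x_b$ and $x^\circ=x-\bar x\mathbf 1$. Using (4) and (9), we arrive at

$$\hat Q_n-Q_n=W_n+2h\rho^{\mathrm T}(x^\circ+A\xi)+o_P(r_n),\tag{10}$$

where

$$W_n=2h\sum_b(x_b^\circ\xi_b+\bar x\bar\varepsilon_b)+h\xi^{\mathrm T}A\xi .$$

Next we show that the middle term in (10) is negligible. It equals twice

$$\Big\langle\hat\psi-\psi_n,\ h\sum_b\Gamma_b(x^\circ+A\xi)_b\Big\rangle+\Big\langle\hat\psi,\ h\sum_bR_b(x^\circ+A\xi)_b\Big\rangle.\tag{11}$$

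Let $U_b\in\mathcal H$ be bounded, centred and a function of block $b$ alone. For $b\ne c$ and $b'\ne c'$, the variables $U_b\xi_c$ and $U_{b'}\xi_{c'}$ are orthogonal unless $\{b,c\}=\{b',c'\}$. Since $A$ is symmetric with zero diagonal, it follows that

$$E\Big\|\sum_bU_b(x^\circ+A\xi)_b\Big\|_{\mathcal H}^2\le C\sum_bE\|U_b\|_{\mathcal H}^2\Big((x_b^\circ)^2+\sum_cA_{bc}^2\Big).\tag{12}$$

For $U_b=h\Gamma_b$ the right-hand side is at most $Ch^2(|x|^2+m)\le CL^2r_n^2$. The first term of (11) is therefore $O_P(\delta_n^{1/2}Lr_n)=o_P(r_n)$.

For $U_b=h(R_b-ER_b)$ the right-hand side of (12) is at most $Ch^2\sum_bw_b^2\le Ch^2LD_n$, because the $x_b^\circ$ are bounded and $\|A\|\le1$. For the means $ER_b$, the two bounds on $R_b$ in Lemma 7 give

$$\Big\|h\sum_b(ER_b)x_b^\circ\Big\|_{\mathcal H}\le ChLD_n,\qquad E\Big\|h\sum_b(ER_b)(A\xi)_b\Big\|_{\mathcal H}^2\le Ch^2\sum_b\|ER_b\|_{\mathcal H}^2\le Ch^2LD_n .$$

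The second term of (11) is thus $O_P(\sqrt L\,h(1+LD_n))=O_P(\delta_n)$. This proves $\hat Q_n-Q_n=W_n+o_P(r_n)$.

The two linear parts of $W_n$ are uncorrelated because $\sum_bx_b^\circ=0$. Both are uncorrelated with the quadratic part because $A$ has zero diagonal. By (8) and Lemma 7,

$$\operatorname{Var}W_n=\frac4n\big(v_nh|x^\circ|^2+\sigma_n^2hB\bar x^2\big)+\frac{2v_n^2}{n^2}\operatorname{tr}A^2=s_n^2(v_n)+o(r_n^2).$$

We apply Lemma 9 to $W_n/r_n$, with

$$X_b=\sqrt L\,(\xi_b,\bar\varepsilon_b),\qquad a_b=\frac{2\sqrt L}{nr_n}(x_b^\circ,\bar x),\qquad H=\frac A{nr_n},\qquad t_n=4L\sigma_n .$$

The two coordinates of $X_b$ differ by at most $2L\sigma_n$. On $\{|X_b|>t_n\}$ we therefore have $|X_{b2}|>L\sigma_n$ and $|X_b|\le4|X_{b2}|$. So the tail condition follows from the uniform integrability of $X_{b2}^2=L\bar\varepsilon_b^2$. Moreover $\sum_b\iota_b=O(1)$, $t_n^5\max_b\iota_b\le CL^6/m\to0$ and $\|H\|\le m^{-1/2}$. The first assertion follows.

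If $I(P_n)\to I(P)$, then $v_n\to\tau^2$ by Theorem 2, and so $s_n^2(v_n)=s_n^2+o(r_n^2)$. If $\tau>0$, then $s_n\asymp r_n$. Finally, $\hat Q_n-Q_n$ and $2\bar Y^2-M_n$ are $O_P(r_n)=o_P(nr_n^2)$. Together with Theorem 2, this gives $\hat s_n^2=s_n^2+o_P(r_n^2)$. □

**Proof of Corollary 4.** In (a), $\beta_n=0$ and $r_n=\sqrt m/n$.

In (b), Lemma 10 gives $Q_n-\|f\|^2=o(n^{-1/2})$ and $\beta_n=O(m^{-2\alpha}+L^7/n)=o(n^{-1/2})$.

In (c), Hölder's inequality gives $D_n=O(n^{\max\{0,1-2/p\}})$ and $Q_n-\|f\|^2=O(n^{-1/p})$. Hence $\beta_n=o(n^{-1/2})$ by Remark 1.

In both (b) and (c), $r_n\asymp n^{-1/2}$ and $M_n\to(\int f)^2/2$, so that $ns_n^2\to4V(f)$. Theorem 3 now applies in all three cases. □

## 4. Optimality

Fix $P$ and a sequence $f_n$ as in Assumption 1, with associated $r_n$ and $s_n$. For $\eta>0$, let $\mathcal N_n(\eta)$ consist of the pairs $(g,P')$ such that $g$ vanishes outside $[-1,1]$, $P'$ is centred, and

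$$\|g-f_n\|_\infty\le\eta,\qquad Q_n(g-f_n)\le\eta\,nr_n^2,\qquad\beta_n(g)\le\eta\,r_n,\qquad d_W(P',P)\le\eta .$$

For an estimator $\tilde Q$ and a truncation level $\Lambda>0$, put

$$\mathcal R_n(\tilde Q;\eta,\Lambda)=\sup_{(g,P')\in\mathcal N_n(\eta)}E_{g,P'}\min\Big\{\Lambda^2,\frac{(\tilde Q-Q_n(g))^2}{s_n^2}\Big\}.$$

**Theorem 5.** *Suppose that $\liminf s_n/r_n>0$, which is automatic if $I(P)<\infty$. Then, for all $\eta,\Lambda>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde Q}\mathcal R_n(\tilde Q;\eta,\Lambda)\ge\frac1{1+4\pi^2/\Lambda^2}.$$

*On the other hand, for every $\Lambda>0$,*

$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\mathcal R_n(\hat Q_n;\eta,\Lambda)\le1 .$$

Our last result concerns smoothness. Fix $P$, numbers $\Delta_n\ge1$, and a Lipschitz function $f\ne0$ vanishing outside $[-1,1]$. Call a sequence $(f_n,P_n)$ of regression functions and centred error laws *admissible* if

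$$\|f_n-f\|_\infty\to0,\qquad D_n(f_n)=O(\Delta_n),\qquad d_W(P_n,P)\to0,\qquad I(P_n)\to I(P).$$

**Theorem 6.** *There exist estimators $\tilde Q_n$ for which $\sqrt n(\tilde Q_n-Q_n(f_n))$ has the same limit law along all admissible sequences if and only if $\Delta_n=o(\sqrt n)$. In that case $\hat Q_n$ with $m=n(\Delta_n/\sqrt n)^{1/4}$ is such an estimator, and its limit law is $\mathbf N(0,4V(f))$.*

**Remark 6.** On letting $\Lambda\to\infty$, Theorem 5 identifies $s_n^2$ as the exact local asymptotic minimax risk. This includes $f_n=0$ and the intermediate range $Q_n(f_n)\asymp m/n$, where the linear and quadratic terms contribute at the same order.

**Remark 7.** The functions used in the negative part of Theorem 6 lie in a fixed Hölder ball of order $1/4$ on $[-1,1]$. The exponent $1/4$ in Remark 5 is therefore sharp for a locally uniform limit law.

**Proof of Theorem 5.** For the upper bound it suffices to consider arbitrary sequences $\eta_n\to0$ and $(g_n,P_n)\in\mathcal N_n(\eta_n)$, possibly along a subsequence. Since $Q_n(g_n-f_n)=o(nr_n^2)$, replacing $f_n$ by $g_n$ changes $r_n$ and $s_n$ by $o(r_n)$. Thus $(g_n,P_n)$ satisfies Assumption 1. The function (6) is increasing in $t$, and $v_n\le\tau^2+o(1)$. By Theorem 3, every limit law of $(\hat Q_n-Q_n(g_n))/s_n$ is centred normal with variance at most one. This proves the upper bound.

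For the lower bound we construct a one-parameter family that combines a shift of $f_n$, a tilt of $P$ and a Gaussian perturbation of the kind used in nonparametric testing (cf. Ingster and Suslina, 2003). Write $s=s_n$, and let $s_1^2,s_2^2,s_3^2$ be the three terms of (6) at $t=\tau^2$. Let $\varphi$ be the identity function clipped symmetrically at a fixed level and then centred under $P$. Then $\int\varphi^2dP\le\sigma^2$. The number $q=\sigma^{-2}\int t\varphi(t)\,dP(t)\in(0,1]$ tends to one with the clipping level. Set

$$e_k=\frac{2\tau^2(\theta_k-\bar\theta)}{ns}\quad(|k|\le n),\qquad\gamma=\frac{2\bar\theta}{ns},\qquad\lambda=\frac{2\tau^4}{ns}.$$

All of these are $O(m^{-1/2})$, and $\lambda m/n=O(r_n)$.

Let $K'$ be the $N\times N$ matrix of Lemma 8 with $\omega=m/n$. For $u\in[0,\Lambda]$ consider

$$Y_k=\theta_k+ue_k+z_k+\zeta_k,\qquad\zeta_k=X_k+X_k',\tag{13}$$

where $z\sim\mathbf N(0,u\lambda K')$, $X_k$ has law $(1+u\gamma\varphi)\,dP$, and $X_k'\sim\mathbf N(0,\eta^2/4)$, all independently. We have $E\zeta_k=u\gamma q\sigma^2$. Put $d=u(e+\gamma q\sigma^2\mathbf 1)$. Given $z$, (13) is a regression model whose error law $P_u$ is that of $\zeta_k-E\zeta_k$. Its regression function $g_u$ is $f_n$ plus the linear interpolant of $d+z$ on $[-1,1]$. All estimates below are uniform in $u$.

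First we check that $(g_u,P_u)\in\mathcal N_n(\eta)$ with probability tending to one. We apply $Q_n$, $F_n$, $D_n$ and $\beta_n$ directly to vectors of values; each is a nonnegative quadratic form. Clearly $d_W(P_u,P)\le\eta/2+o(1)$ and $\max_k|d_k|\to0$. Since $|d|=O(1)$, we have $Q_n(d)=O(1/n)$ and $\beta_n(d)=O(L^7/n)=o(r_n)$.

Each $z_k$ is Gaussian with variance $O(r_n)=O(n^{-1/2})$. Hence $\max_k|z_k|=o_P(1)$ and $EQ_n(z)=O(r_n)=o(nr_n^2)$. Lemma 8 gives

$$EF_n(z)=u\lambda\operatorname{tr}(K'-K'^2)/n=O(\lambda\log(m)/n)=o(r_n).$$

Interior increments of $z$ have variance $(u\lambda/2\pi)\int_{|t|\le m/n}|1-e^{it}|^2dt\le u\lambda(m/n)^3$. Adding the two boundary increments, we get

$$L^7ED_n(z)/n\le C(\lambda m/n)L^7\{(m/n)^2+1/n\}=o(r_n).$$

This proves the claim.

Next we compute the change in the functional. We have

$$2\theta^{\mathrm T}d/n=u(s_1^2+qs_2^2)/s,\qquad EQ_n(z)=us_3^2/s+o(s).$$

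Both $Q_n(z)$ and $(\theta+d)^{\mathrm T}z/n$ have variance $O(\lambda r_n^2)=o(s^2)$. Consequently

$$\frac{Q_n(g_u)-Q_n(f_n)}s=q_nu+o_P(1),\qquad q_n=\frac{s_1^2+qs_2^2+s_3^2}{s^2}\in[q,1].\tag{14}$$

We now bound the Fisher information $J_n(u)$ of the marginal law of $Y$ in (13). Let $p_u$ be the smooth positive density of $\zeta_k$, and $\ell_u=-p_u'/p_u$. Differentiate the density of $Y$ in $u$, using the heat equation for the convolution with $\mathbf N(0,u\lambda K')$. The score is then seen to be $E(S_1+S_2+S_3+S_4\mid Y)$, where

$$S_1=\sum_ke_k\ell_u(\zeta_k),\qquad S_2=\sum_k\frac{\partial_up_u}{p_u}(\zeta_k),$$

$$S_3=\frac\lambda2\sum_{j\ne k}K'_{jk}\ell_u(\zeta_j)\ell_u(\zeta_k),\qquad S_4=\frac\lambda2\sum_kK'_{kk}\frac{p_u''}{p_u}(\zeta_k).$$

All four are centred. The first three are uncorrelated, because $\sum_ke_k=0$ and $S_3$ has no diagonal terms.

If $\tau=0$, then $S_1=S_3=S_4=0$. Otherwise, write the law of $X_k$ as a mixture of $P$ and another law, the latter with weight $\Lambda|\gamma|\|\varphi\|_\infty\to0$. After convolution with $\mathbf N(0,\eta^2/4)$, the two components have information at most $I(P)$ and $4/\eta^2$. By convexity, $E\ell_u^2(\zeta_k)\le\tau^{-2}+o(1)$. Using $\operatorname{tr}K'^2\le\operatorname{tr}K'\sim2m/\pi$, we obtain

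$$ES_1^2\le\frac{|e|^2}{\tau^2}+o(1)=\frac{s_1^2}{s^2}+o(1),\qquad ES_3^2\le\frac{\lambda^2m}{\pi\tau^4}+o(1)=\frac{s_3^2}{s^2}+o(1).$$

The $k$th summand of $S_2$ is the conditional expectation of $\gamma\varphi(X_k)/(1+u\gamma\varphi(X_k))$ given $\zeta_k$. Hence

$$ES_2^2\le N\gamma^2\sigma^2(1+o(1))=s_2^2/s^2+o(1).$$

Similarly, $(p_u''/p_u)(\zeta_k)$ is the conditional expectation of a fixed quadratic polynomial in $X_k'$. Hence $ES_4^2\le C\lambda^2N(m/n)^2=O(m/n)$. It follows that $J_n(u)\le1+o(1)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error in a smooth one-parameter family from below by the reciprocal of the sum of the average Fisher information and the information of the prior. It applies to an absolutely continuous prior density vanishing at the endpoints. We take the density $(2/\Lambda)\sin^2(\pi u/\Lambda)$, whose information is $4\pi^2/\Lambda^2$. Thus every estimator $\hat u$ satisfies

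$$E(\hat u-u)^2\ge(1+4\pi^2/\Lambda^2+o(1))^{-1}.$$

Given $\tilde Q$, let $\hat u$ be the point of $[0,\Lambda]$ nearest to $(\tilde Q-Q_n(f_n))/(q_ns)$. By (14),

$$q|\hat u-u|\le\min\{\Lambda,\ |\tilde Q-Q_n(g_u)|/s+o_P(1)\},$$

with a remainder that does not depend on $\tilde Q$. Therefore $q^2E(\hat u-u)^2\le\mathcal R_n(\tilde Q;\eta,\Lambda)+o(1)$ uniformly in $\tilde Q$. Letting $n\to\infty$ and then $q\to1$ completes the proof. □

**Proof of Theorem 6.** If $\Delta_n=o(\sqrt n)$, the stated $m$ satisfies $m\to\infty$ and $m/n\to0$. By Remark 1,

$$\beta_n(f_n)=O\big(n^{-1/2}(\Delta_n/\sqrt n)^{1/2}\big)=o(r_n).$$

Since $ns_n^2\to4V(f)$, Theorem 3 gives the limit.

For the converse we confound a rough mean with the noise, in the spirit of Wang et al. (2008). Suppose that $\Delta_n\ge c\sqrt n$ along a subsequence for some $c>0$, and that $\tilde Q_n$ has the common limit law $\mu$. We work on this subsequence, taking $(f_n,P_n)=(f,P)$ elsewhere.

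For $z\in\{-1,1\}^N$, let $f^z$ be $f$ plus the linear interpolant of $n^{-1/4}z$ on $[-1,1]$. Then $D_n(f^z)=O(\sqrt n)$, so every sequence of pairs $(f^z,P)$ is admissible. The convergence to $\mu$ is therefore uniform in $z$, and it persists when the $z_k$ are independent random signs. In that case

$$\sqrt n\,(Q_n(f^z)-Q_n(f))=\frac Nn+2n^{-3/4}\sum_kf(k/n)z_k=2+o_P(1).$$

Hence $\sqrt n(\tilde Q_n-Q_n(f))$ converges to $\mu$ shifted by 2.

With random signs, however, the data have the same law as under $(f,P_n)$, where $P_n$ is the law of $\varepsilon_0+n^{-1/4}z_0$. This sequence is admissible, since $d_W(P_n,P)\le n^{-1/4}$, $I(P_n)\le I(P)$, and $I$ is lower semicontinuous. So $\sqrt n(\tilde Q_n-Q_n(f))$ also converges to $\mu$. No probability law is invariant under a nonzero shift, and we have a contradiction. □

## Appendix

**Lemma 7.** *We have $\|R_b\|_{\mathcal H}\le w_b$ and $\|ER_b\|_{\mathcal H}\le w_b^2/2$, where $R_b=G(Y^{(b)})-G(\varepsilon^{(b)})$. Moreover,*

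$$\sum_bw_b^2\le LD_n,\qquad\sum_{b<B}(x_{b+1}-x_b)^2\le LD_n .$$

*If the $f_n$ are uniformly bounded, then $0\le Q_n-h|x|^2\le C\delta_n$ and $hB\bar x^2=M_n+O(L/n)$.*

**Proof.** Let $\|\psi\|_{\mathcal H}\le1$. Summing over block $b$,

$$\langle\psi,R_b\rangle=\frac1L\sum_k\{\psi(\varepsilon_k-\bar\varepsilon_b+\theta_k-x_b)-\psi(\varepsilon_k-\bar\varepsilon_b)\}.$$

The first bound follows from $\|\psi'\|_\infty\le1$. For the second, use Taylor's formula and $\|\psi''\|_\infty\le1$. The linear term has mean zero, because $E\psi'(\varepsilon_k-\bar\varepsilon_b)$ does not depend on $k$ and $\sum_k(\theta_k-x_b)=0$.

The squared range of $\theta$ on a block is at most $L$ times the sum of its squared increments there. This bounds $\sum_bw_b^2$. By Jensen's and the Cauchy–Schwarz inequalities,

$$\sum_{b<B}(x_{b+1}-x_b)^2\le L^{-1}\sum_k(\theta_{k+L}-\theta_k)^2\le LD_n.$$

Finally, $Q_n-h|x|^2$ is the sum of $h\sum_bw_b^2$ and the contribution of the fewer than $L$ discarded points. Also $\bar x=\bar\theta+O(L/n)$ and $hB=N/n+O(L/n)$. □

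**Lemma 8.** *For $0<\omega<\pi$, let $\mathcal B(\omega)\subset\ell_2(\mathbb Z)$ be the space of sequences with spectrum in $[-\omega,\omega]$. Let $K$ be the $J\times J$ matrix with entries $\omega\operatorname{sinc}(\omega(j-k))$. Then $0\le K\le\mathrm{Id}$ and $\operatorname{tr}K=J\omega/\pi$. For $y\in\mathbb R^J$ extended by zeros, and for $J\omega\ge2$,*

$$y^{\mathrm T}(\mathrm{Id}-K)y=\operatorname{dist}^2(y,\mathcal B(\omega)),\qquad\operatorname{tr}(K-K^2)\le C\log(J\omega).$$

*Under Assumption 1, the relations (8) hold.*

**Proof.** The infinite matrix with these entries is the orthogonal projection onto $\mathcal B(\omega)$, and $K$ is a principal submatrix of it. This gives the bounds on $K$ and the distance formula. It also shows that $\operatorname{tr}(K-K^2)$ is the sum of the squared entries with $j\in\{1,\dots,J\}$ and $k\notin\{1,\dots,J\}$. This sum is at most

$$2\sum_{l\ge1}\min\{l,J\}\min\{\omega^2,l^{-2}\}\le C\log(J\omega).$$

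For (8), take $J=B$ and $\omega=mh$, so that $J\omega\sim2m$. Then

$$\operatorname{tr}A^2=(\operatorname{tr}K^2-B\kappa^2)/(1-\kappa)^2\sim2m/\pi.$$

For $\kappa\le1/2$, the matrix $\mathrm{Id}-A=(\mathrm{Id}-K)/(1-\kappa)$ has spectrum in $[0,2]$. Hence $\|A\|\le1$ and $|(\mathrm{Id}-A)x|^2\le2x^{\mathrm T}(\mathrm{Id}-A)x$.

Extend the partition into blocks to all of $\mathbb Z$. Block averaging has norm $L^{-1/2}$ on $\ell_2(\mathbb Z)$. It sends frequency $t$ to frequency $Lt$, so it maps $\mathcal B(m/n)$ into $\mathcal B(mh)$. It maps $\theta'$ to $x$, where $\theta'$ is $\theta$ with the discarded entries set to zero. Since $\operatorname{dist}^2(\theta,\mathcal B(m/n))=nF_n$ and $|\theta-\theta'|^2\le CL$,

$$hx^{\mathrm T}(\mathrm{Id}-K)x\le n^{-1}\operatorname{dist}^2(\theta',\mathcal B(m/n))\le2F_n+CL/n=o(r_n).$$

Together with Lemma 7, this proves (8). □

The next lemma uses Lindeberg's replacement method for multilinear forms (cf. Rotar', 1979).

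**Lemma 9.** *For each $n$, let $X_1,\dots,X_B$ be i.i.d. centred vectors in $\mathbb R^2$. Suppose that $E|X_1|^2=O(1)$ and $E|X_1|^2\mathbf 1\{|X_1|>t_n\}\to0$ for some $t_n\ge1$. Let $a_b\in\mathbb R^2$, let $H$ be symmetric with zero diagonal, and put*

$$W=\sum_ba_b^{\mathrm T}X_b+\sum_{b,c}H_{bc}X_{b1}X_{c1},\qquad\iota_b=|a_b|^2+\sum_cH_{bc}^2 .$$

*If $\sum_b\iota_b=O(1)$, $t_n^5\max_b\iota_b\to0$ and $\|H\|\to0$, then the Lévy distance between the law of $W$ and $\mathbf N(0,\operatorname{Var}W)$ tends to zero.*

**Proof.** Replace $X_b$ by the centred version of $X_b\mathbf 1\{|X_b|\le t_n\}$. By orthogonality, this changes $W$ by $o(1)$ in $L_2$. We may thus assume $|X_b|\le2t_n$.

Now replace the $X_b$ one at a time by independent centred Gaussian vectors with the same covariance. At step $b$ the statistic has the form $W'+U^{\mathrm T}X_b$, where $(W',U)$ is independent of $X_b$. Here $E|U|^4\le Ct_n^2\iota_b^2$, and both $X_b$ and its replacement have third absolute moment at most $Ct_n$. By a third-order Taylor expansion, the total change in $Ee^{itW}$, for fixed $t$, is at most $Ct_n^{5/2}\sum_b\iota_b^{3/2}\to0$.

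In the Gaussian case, diagonalization gives $W=\sum_j\{\alpha_jN_j+\lambda_j(N_j^2-1)\}$, with independent standard normal $N_j$ and $\max_j|\lambda_j|\le C\|H\|$. As the variance is bounded,

$$\log Ee^{itW}=-\sum_j\Big\{it\lambda_j+\tfrac12\log(1-2it\lambda_j)+\frac{t^2\alpha_j^2}{2(1-2it\lambda_j)}\Big\}=-\frac{t^2}2\operatorname{Var}W+o(1).\qquad\square$$

**Lemma 10.** *If $f$ is as in Corollary 4(b), then $F_n=O(m^{-2\alpha})$, $D_n=O(1)$ and $Q_n-\|f\|^2=O(n^{-\alpha-1/2})$.*

**Proof.** The Fourier transform $\chi(\omega)=\int e^{i\omega t}f(t)\,dt$ is bounded by $C(1+|\omega|)^{-\alpha-1/2}$ and hence integrable. Poisson summation gives, uniformly for $|\omega|\le\pi n$,

$$\chi_n(\omega)=\sum_{l\in\mathbb Z}\chi(\omega+2\pi nl)=\chi(\omega)+O(n^{-\alpha-1/2}).$$

In particular $|\chi_n(\omega)|\le C(1+|\omega|)^{-\alpha-1/2}$ on this range, which bounds $F_n$. The bound on $D_n$ follows from (5) and $|1-e^{it}|^2\le2|t|$. Finally, by Parseval's identity,

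$$Q_n=\frac1{2\pi}\int_{|\omega|\le\pi n}|\chi_n(\omega)|^2\,d\omega=\|f\|^2+O(n^{-\alpha-1/2}+n^{-2\alpha}),$$

and $2\alpha>\alpha+1/2$. □

## References

Bickel, P.J., 1982. On adaptive estimation. Ann. Statist. 10, 647–671.

Bickel, P.J., Ritov, Y., 1988. Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā Ser. A 50, 381–393.

Bissantz, N., Holzmann, H., 2007. Estimation of a quadratic regression functional using the sinc kernel. J. Statist. Plann. Inference 137, 712–719.

Cai, T.T., Low, M.G., 2006. Optimal adaptive estimation of a quadratic functional. Ann. Statist. 34, 2298–2325.

Cai, T.T., Zhou, H.H., 2009. Asymptotic equivalence and adaptive estimation for robust nonparametric regression. Ann. Statist. 37, 3204–3235.

Cox, D.D., 1985. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. Ann. Inst. Statist. Math. 37, 271–288.

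Donoho, D.L., Nussbaum, M., 1990. Minimax quadratic estimation of a quadratic functional. J. Complexity 6, 290–323.

Feng, O.Y., Kao, Y.-C., Xu, M., Samworth, R.J., 2024. Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Grama, I., Nussbaum, M., 2002. Asymptotic equivalence for nonparametric regression. Math. Methods Statist. 11, 1–36.

Hall, P., Marron, J.S., 1987. Estimation of integrated squared density derivatives. Statist. Probab. Lett. 6, 109–115.

Huang, L.-S., Fan, J., 1999. Nonparametric estimation of quadratic regression functionals. Bernoulli 5, 927–949.

Huber, P.J., Ronchetti, E.M., 2009. Robust Statistics, second ed. Wiley, Hoboken.

Ingster, Yu.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

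Laurent, B., Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 1302–1338.

Port, S.C., Stone, C.J., 1974. Fisher information and the Pitman estimator of a location parameter. Ann. Statist. 2, 225–247.

Rice, J., 1984. Bandwidth choice for nonparametric regression. Ann. Statist. 12, 1215–1230.

Robins, J., Li, L., Tchetgen Tchetgen, E., van der Vaart, A., 2016. Asymptotic normality of quadratic estimators. Stochastic Process. Appl. 126, 3733–3759.

Rotar', V.I., 1979. Limit theorems for polylinear forms. J. Multivariate Anal. 9, 511–530.

Schick, A., Wefelmeyer, W., 2013. Uniform convergence of convolution estimators for the response density in nonparametric regression. Bernoulli 19, 2250–2276.

Stone, C.J., 1975. Adaptive maximum likelihood estimators of a location parameter. Ann. Statist. 3, 267–284.

Wang, L., Brown, L.D., Cai, T.T., Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.

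Young, E.H., Shah, R.D., Samworth, R.J., 2026. Outrigger local polynomial regression. arXiv:2603.11282.
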